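\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\title{A Nearly Sharp Step-Size Restriction for\\ Probabilistic Backward Euler on Dissipative ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit probabilistic integrators of \citet{TLSC} draw each step from a density that penalises the residual of an Adams--Moulton formula. We ask how large the step $h$ may be if their order is to hold uniformly over smooth dissipative vector fields on $\R^d$ with Lipschitz constant $L$. We take an isotropic penalty, the proposed noise scaling, and a fixed time interval. For backward Euler, the root-mean-square distance from the deterministic method is $O(\sqrt d\,h)$ whenever $hL\le c/(d\log(e/h))$. In every dimension $d\ge3$, first order fails if $hL$ may be as large as $C/\sqrt d$. Here $c$ and $C$ are absolute constants, so for fixed $d\geq 3$ the restriction is determined up to a logarithm. The counterexample extends to any number of steps: under any fixed bound on $hL$, however small, arbitrarily close to half an order is lost in high enough dimension. Its vector field depends on $h$ and on the noise level. Its exact solution is a straight line, on which the deterministic methods make no error.
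\end{abstract}

\section{Set-up, question and context}\label{setup}

Consider the initial value problem $\dot x=f(x)$ in $\R^d$ on the time interval $[0,1]$, discretised with step $h=1/N$. The $s$-step Adams--Moulton method has coefficients $\beta_{-1},\dots,\beta_{s-1}$ that sum to one, with $\beta:=\beta_{-1}\in(0,1]$. Backward Euler is the case $s=0$. \citet{TLSC} randomise this method by sampling from
\begin{equation}\label{method}
p(Z_{n+1}=z\mid Z_{\le n})\propto
\exp\bigg(-\frac1{2\sigma^2}\Big|z-h\beta f(z)-Z_n-h\sum_{j=0}^{s-1}\beta_jf(Z_{n-j})\Big|^2\bigg),
\qquad \sigma=\beta h\eta .
\end{equation}
Their theorem assumes that $f$ is $L$-Lipschitz, that $hL\beta<1$, and that $\eta\propto h^\rho$ with $\rho\ge s+\frac12$. It states that \eqref{method} then converges in mean square with the deterministic order $s+1$. The exponent is the one suggested by a random walk: $N$ perturbations of size $\sigma$ should add up to about $\sigma\sqrt N$, which is of order $\eta h^{1/2}$.

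That theorem concerns a fixed $f$, so $hL\to0$ in the limit. Implicit methods are chosen when $L$ is large, and one then wants error constants that do not depend on it. The usual setting for such bounds is that of B-convergence \citep{FSU}. Let $\mathcal D(d,L)$ be the set of smooth $f:\R^d\to\R^d$ such that
\[
\langle f(z)-f(z'),z-z'\rangle\le0,\qquad |f(z)-f(z')|\le L|z-z'|\qquad\text{for all }z,z'.
\]
On this class the error of deterministic backward Euler is at most $\frac h2\max|\ddot x|$, whatever $L$ is. Our question is for which $hL$ the randomisation in \eqref{method} adds only $O(\eta h^{1/2})$, uniformly over $\mathcal D(d,L)$.

\subsection{Randomised integrators and stiffness}

\citet{Conrad} and \citet{TZC} add centred noise to a deterministic step. \citet[Theorems 3.4 and 3.5]{LSS} prove strong error bounds both for independent centred perturbations and for general ones, and the noise term in the second bound is worse by half an order. They leave stiffness aside. \citet{LStS} extend the analysis to operator differential equations, with the same distinction between the two kinds of noise. The perturbations produced by \eqref{method} depend on the state and need not be centred, so these results do not decide which rate applies when $L$ grows with $1/h$.

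Recent work on stiff problems treats other constructions. \citet{EJKP} and \citet{ZZW} randomise quadrature nodes in implicit Runge--Kutta and Adams methods, and the former obtain error constants that avoid exponential growth in $L$. \citet{Bosch} studies the stability of filtering-based solvers. We have found no published result that locates the step-size restriction for \eqref{method}.

\subsection{Residual penalties}\label{residual}

It is convenient to measure length in units of $\sigma$ and time in steps. We do so whenever we use the rescaled field
\[
A(z)=-\frac h\sigma f(\sigma z).
\]
Put $\lambda=hL$. Then $f\in\mathcal D(d,L)$ if and only if $A$ is smooth, monotone and $\lambda$-Lipschitz. The residual of a step is
\begin{equation}\label{R}
R_{n+1}=Z_{n+1}-Z_n+\sum_{j=-1}^{s-1}\beta_jA(Z_{n-j}).
\end{equation}
The map $I+\beta A$ is strongly monotone, hence a diffeomorphism of $\R^d$, and the singular values of its Jacobian lie in $[1,1+\lambda]$. In particular \eqref{method} is a probability density for every $h$. By a change of variables, the law of $R_{n+1}$ given the past $\F_n$ is the standard Gaussian law multiplied by a weight
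\begin{equation}\label{W}
W\propto\frac1{\det(I+\beta DA(Z_{n+1}))},\qquad (1+\lambda)^{-d}\le W\le(1+\lambda)^d .
\end{equation}
The method therefore prefers states at which the problem is less stiff. This volume factor is well known in constrained sampling \citep{Fixman}, and \citet{CO} discuss it for residual penalties in inverse problems. Our subject is how it accumulates over many steps.

We record three consequences of \eqref{W}:
\begin{equation}\label{moments}
\begin{gathered}
\E[e^{|R_{n+1}|^2/4}\mid\F_n]\le(2+2\lambda)^d,\qquad
\E[|R_{n+1}|^2\mid\F_n]\le4d\log(2+2\lambda),\\
\big|\E[R_{n+1}\mid\F_n]\big|^2\le2d\log(1+\lambda).
\end{gathered}
\end{equation}
The first is a Gaussian integral, and the second follows from it by Jensen's inequality. For the third, let $t$ be the conditional mean. Then $e^{|t|^2}\le\E[e^{t\cdot R_{n+1}}\mid\F_n]\le(1+\lambda)^de^{|t|^2/2}$.

\section{Our results}\label{results}

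\subsection{Lower and upper bounds}

Write $z_n$ for the deterministic Adams--Moulton iterates with the same starting values as $Z_n$. When $s=0$ we also compare \eqref{method} with the drift-implicit Euler--Maruyama scheme
\begin{equation}\label{EM}
\tilde Z_{n+1}=\tilde Z_n+hf(\tilde Z_{n+1})+\sigma\xi_{n+1},\qquad \tilde Z_0=Z_0,
\end{equation}
where the $\xi_n$ are independent standard Gaussian vectors. This is the method obtained by deleting the weight $W$. Let $\mu_n$ and $\nu_n$ be the laws of $Z_n$ and $\tilde Z_n$, and let $\chi^2(\mu\|\nu)=\int(\mathrm d\mu/\mathrm d\nu-1)^2\,\mathrm d\nu$. The following result is proved in the Appendix, using the example of Section \ref{example}.

\begin{theorem*}
There are constants $C_s$, depending only on $s$, and an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] Fix $s\ge0$, $d\ge3$ and $\lambda>0$, and put
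\[
\varepsilon=\frac{C_0}{d\log(1+\lambda^2)}\quad\text{if }s=0,\qquad
\varepsilon=\frac{C_s}{d\min(\lambda^2,1)}\quad\text{if }s\ge1 .
\]
There is $\gamma=\gamma(s,d,\lambda)>0$ such that, for all sufficiently large $N$ and every $\eta>0$, some $f\in\mathcal D(d,\lambda/h)$ has a solution $x(t)$ that is affine in $t$ and for which \eqref{method}, with exact starting values, satisfies
\[
\Prob\big(|Z_N-x(1)|\ge\gamma\,\eta\,h^{\varepsilon}\big)\ge\gamma .
\]
The deterministic method is exact on this solution.
\item[(ii)] Let $s=0$, $\eta>0$, $Z_0\in\R^d$ and $f\in\mathcal D(d,L)$. If $d\,hL\log(e/h)\le c$, then for all $n\le N$,
\[
\chi^2(\mu_n\|\nu_n)\le c^{-1}d\,hL\log(e/h)
\qquad\text{and}\qquad
\E|Z_n-z_n|^2\le3d\,\eta^2h .
\]
\item[(iii)] In the setting of (ii), assume only that $0<d\,hL\le c$. Then
\[
\big(\E|Z_N-z_N|^2\big)^{1/2}\le9\,\eta\sqrt d\,\Big(h^{1/2}+e^{-c/(2d\,hL)}\Big).
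\]
\end{enumerate}
\end{theorem*}

\subsection{Consequences for the step size and for calibration}

Take backward Euler with $\eta\propto h^{1/2}$. By (ii), it has order one, uniformly over solutions with $|\ddot x|\le1$, under the restriction
\[
hL\le\frac{c}{d\log(e/h)} .
\]
Since $d\log(1+C^2/d)$ increases with $d$, there is an absolute constant $C$ such that $\lambda=C/\sqrt d$ gives $\varepsilon<\frac12$ for all $d\ge3$. By (i), uniform order one fails under the restriction $hL\le C/\sqrt d$. In each fixed dimension $d\ge3$, the sufficient and the insufficient restriction thus differ by a factor of order $\log(e/h)$.

Part (i) also applies well inside the range $hL\beta<1$ of \citet{TLSC}. Given any $s$, any $\lambda>0$ and any $\rho<s+1$, we have $\rho+\varepsilon<s+1$ in all sufficiently large dimensions. Hence $\rho\ge s+1$ is necessary if order $s+1$ is to hold, uniformly in $L\le\lambda/h$, in every dimension. This is so even when the error constant may depend on $d$ and $\lambda$.

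For backward Euler this exponent is also sufficient. The map $(I+A)^{-1}$ is non-expansive, so the rescaled error is at most $\sum_n|R_n|$, and \eqref{moments} gives a root-mean-square error $O(\eta)$ for fixed $d$ and $\lambda$. That choice has a cost for calibration. With $\rho=1$ and $f$ linear, $W$ is constant and the spread of $Z_N$ is $O(h^{3/2})$, which is too small to represent a first-order error.

\subsection{Why small steps suffice}

The mean of one rescaled residual is $O(\lambda\sqrt d)$ when $d\lambda$ is small. Adding up these biases gives an error $O(\eta\sqrt d\,hL)$, and so proves full order only for $L=O(h^{-1/2})$. To reach (ii) we show that a bias in any direction must be paid for by contraction in that direction, apart from a term that telescopes. Let $P$ and $Q$ be the transition operators of \eqref{method} and \eqref{EM}, and let $\Delta$ be the Laplacian in the rescaled variables. The key estimate says that
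\[
P(I-\Delta)\approx(I-\Delta)Q ,
\]
with an error controlled by the loss in the gradient inequality $|\nabla QV|^2\le Q|\nabla V|^2$ at two consecutive steps. These losses can be summed over time. The summation is a discrete form of the Bakry--\'Emery argument for reverse Poincar\'e inequalities \citep{BGL}, used inside the usual telescoping of weak errors \citep{TT}.

\section{The example}\label{example}

\subsection{Construction}

Fix $s$, $d\ge3$ and $\lambda>0$. We choose two rates $\kappa\le k$ and an amplitude $a$ as follows.
\begin{enumerate}
\item[(a)] If $s\ge1$ or $\lambda<64$, let $\kappa=\min(\lambda/8,\kappa_s)$, $k=2\kappa$ and $e^a=(1+2\beta\kappa)/(1+\beta\kappa)$.
\item[(b)] If $s=0$ and $\lambda\ge64$, let $\kappa=1$, $k=\lambda/4$ and $e^a=k^{1/4}$.
\end{enumerate}
The constant $\kappa_s\le\frac12$, and the constant $C_s^*$ below, depend only on $s$ and are fixed in the Appendix. Define $k_-$ by $1+\beta k_-=(1+\beta k)e^{-a}$. Then
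\begin{equation}\label{par}
\kappa\le k_-\le k\le\lambda/4,\qquad ae^a\le2\beta\sqrt{\kappa k_-}.
\end{equation}
Indeed, in case (a) we have $k_-=\kappa$, $\beta\kappa/2\le a\le\beta\kappa$ and $e^a\le2$. In case (b) we have $k_-\ge k^{3/4}/2$ and $a\le k^{1/8}$. Next put
\[
\ell=\log(2+k),\quad B^2=\frac{12C_s^*\ell}{\kappa},\quad Y=2B\sqrt d,\quad
F=\frac{ad}{100\,Y},\quad K=\frac F{16\kappa},\quad p=\kappa K^2 .
\]
The number $p$ equals $da^2/\ell$ times a constant depending only on $s$. Up to such constants, $a^2/\ell$ is at least $\min(\lambda^2,1)$ in case (a) and at least $\log\lambda$ in case (b). We can therefore choose $C_s$ in the Theorem so that
\begin{equation}\label{eps}
3/p\le\varepsilon .
\end{equation}
None of these parameters depends on $N$. Here and in the proof of (i), $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with $s,d,\lambda$ fixed.

\paragraph{A variable stiffness.}
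Let $b(y)=\exp\big(\frac a2(1+\tanh(y/Y))\big)-1$. Define smooth functions $\omega(y,w)$ and $q(y,w)$ on $\R^2$ by
\[
(1+\beta k)\,w=\omega+b(y)B\tanh(\omega/B),\qquad \omega=w+\beta q .
\]
Then $q(y,0)=0$. Differentiating, and using $0\le b\le e^a-1$, $0\le b'\le ae^a/Y$ and \eqref{par}, we find
\begin{equation}\label{q}
1+\beta q_w=\frac{1+\beta k}{1+b(y)\sech^2(\omega/B)},\qquad
k_-\le q_w\le k,\qquad
|q_y|\le\frac{b'B}{\beta}\le\sqrt{\frac{\kappa k_-}{d}} .
\end{equation}

\paragraph{A curved channel.}
Let $r_0=N^{1/p}$ and $r=N^{3/p}$. Choose a smooth function $\theta$ that equals $K/u$ on $[r_0,r]$, vanishes outside $(r_0/2,2r)$, and for $u>0$ satisfies $0\le\theta(u)\le K/u$, $\theta'(u)=O(u^{-2})$ and $\theta''(u)=O(u^{-3})$. Put
\[
\Theta(u)=\int_u^\infty\theta,\qquad g(u)=\frac pr+\kappa\int_u^\infty\theta^2 .
\]
Thus $g=O(1/r_0)$ everywhere, and $p/r\le g(u)\le p/r+p/u$ for $u>0$.

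\paragraph{The field.}
Write $z=(u,v,w_1,\dots,w_{d-2})$ and $y=v+\Theta(u)$, and set
\begin{equation}\label{field}
A(z)=\big(-g(u),\ \kappa y,\ q(y,w_1),\ \dots,\ q(y,w_{d-2})\big).
\end{equation}
For a tangent vector $\dot z=(\dot u,\dot v,\dot w)$ let $\dot y=\dot v-\theta\dot u$. Minimising over each $\dot w_i$ and using \eqref{q},
\[
\langle DA\,\dot z,\dot z\rangle
=\kappa\theta^2\dot u^2+\kappa\dot y\dot v+\sum_i\big(q_w\dot w_i^2+q_y\dot y\dot w_i\big)
\ge\kappa\big(\theta^2\dot u^2+\theta\dot u\dot y+\tfrac34\dot y^2\big)\ge0 .
\]
Also $\|DA\|\le\kappa+k+\sqrt{\kappa k_-}+o(1)\le4k\le\lambda$ for large $N$. Hence $f(x)=-(\sigma/h)A(x/\sigma)$ belongs to $\mathcal D(d,\lambda/h)$.

Start at $(2r,0,\dots,0)$. Since $\Theta(u)=0$ and $g(u)=p/r$ for $u\ge2r$, the exact solution of $\dot z=-A(z)$ is
\begin{equation}\label{line}
z(t)=(2r+pt/r,\,0,\dots,0).
\end{equation}
Its residual \eqref{R} vanishes, so the deterministic method reproduces it exactly.

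\subsection{Mechanism}

The following description is informal. The stiffness of the $w$-coordinates decreases as $y$ increases, so the weight \eqref{W} pushes $y$ upwards, typically with a force of at least $F$. Because $y=v+\Theta(u)$, part of this force acts on $u$, and it produces a backward drift of order $FK/u$. The coordinate $v$ keeps relaxing towards the channel $y=0$, so the force is renewed indefinitely. Dissipativity requires a forward drift $\kappa\int_u^\infty\theta^2$ in return. That drift is quadratic in $K$, whereas the backward drift is linear, and our choice of $K$ leaves a net drift of at most $-p/u$.

The randomised trajectory has a fixed positive chance of wandering backwards into the curved part of the channel. Once there, it needs of the order of $(r/r_0)^p=N^2$ steps or more to get out. Meanwhile the exact solution moves away at speed $p/r$.

Turning fluctuations into directed motion is the principle of a Brownian ratchet \citep{Reimann}. Walks with drift of order $1/u$ go back to \citet{Lamperti}, and \citet{GW} treat such drifts when they are modulated by a fast variable. We use these ideas, but none of the theorems of those papers.

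\section{Conclusions and open questions}

For probabilistic backward Euler on dissipative problems in a fixed dimension $d\ge3$, we have determined up to a logarithm how small $hL$ must be for the order to be uniform. For every Adams--Moulton method, we have shown that a fixed bound on $hL$ does not preserve the order at the scaling $\rho=s+\frac12$ once the dimension is large. The cause is the weight \eqref{W}. Without it, the scheme \eqref{EM} satisfies $\E|\tilde Z_n-z_n|^2\le d\eta^2h$ for every $L$.

The lower bound is a worst-case statement. Its field varies on the length scale $\sigma$, so it contradicts no theorem about a fixed $f$, and it says nothing about classes with uniformly bounded second derivatives. We have not treated the Jacobian-dependent calibration matrix or the linearised sampler that \citet{TLSC} also propose. We do not know whether the logarithm in (ii) can be removed, where between $d^{-1}$ and $d^{-1/2}$ the threshold lies, or whether (ii) has an analogue for the trapezoidal rule.

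\section*{Appendix -- Proof of Theorem, part (i)}

If $p\le6$ then $\varepsilon\ge\frac12$ by \eqref{eps}, and $f=0$ will do, since the error is then Gaussian with standard deviation of order $\eta h^{1/2}$. So assume $p>6$, which gives $r^2=o(N)$.

We use the field \eqref{field}, with starting values $Z_0,\dots,Z_{n_0}$ on the line \eqref{line}, where $n_0=\max(s-1,0)$. Write $Z_n=(u_n,v_n,w_n)$ and $y_n=v_n+\Theta(u_n)$, and let $\omega_n$ be the vector with entries $\omega(y_n,w_{n,i})$. We will show that
\begin{equation}\label{goal}
\liminf_{N\to\infty}\Prob(u_N\le r/2)>0 .
\end{equation}
On this event the rescaled error is at least $pN/r$. In the original units this is $\beta p\,\eta h^{3/p}\ge\beta p\,\eta h^\varepsilon$. The rescaled process does not depend on $\eta$, so \eqref{goal} proves (i).

\paragraph{Step 1: the fast variables.}
In this step $c_1$ and $C$ are positive constants that depend only on $s$. Let $X_n=(y_n,w_n)$ and $\Xi_n=y_n^2+|\omega_n|^2$. Both vanish for $n\le n_0$. By \eqref{q} and $q(y,0)=0$, the last $d-1$ components of $A(Z_n)$ equal $\Lambda_nX_n$ for a diagonal matrix $\Lambda_n$ with entries in $[\kappa,k]$. So \eqref{R} gives
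\[
X_{n+1}-X_n+\sum_{j=-1}^{s-1}\beta_j\Lambda_{n-j}X_{n-j}=e_{n+1},
\]
where $e_{n+1}$ consists of the last $d-1$ components of $R_{n+1}$, with $\Theta(u_{n+1})-\Theta(u_n)$ added to the first of them. The added term is $O(r_0^{-1})(1+|R_{n+1}|)$. Apply \eqref{moments} with $4k$ in place of $\lambda$. It shows that every moment of $e_{n+1}$ is bounded uniformly in $n$ and $N$, and that for large $N$
\begin{equation}\label{e}
\big|\E[e_{n+1}\mid\F_n]\big|^2\le Cd\kappa\ell,\qquad \E[|e_{n+1}|^2\mid\F_n]\le Cd\ell .
\end{equation}
Put $\bar\beta_j=\beta_j+\dots+\beta_{s-1}$ and, with empty sums when $s=0$,
\[
\hat X_n=X_n-\sum_{j=0}^{s-1}\bar\beta_j\Lambda_{n-j}X_{n-j},\qquad
E_n=|\hat X_n|^2+\kappa\sum_{j=0}^{s-1}\Big(1-\frac js\Big)|X_{n-j}|^2 .
\]
Since the $\beta_j$ sum to one, the recursion becomes $\hat X_{n+1}+\Lambda_{n+1}X_{n+1}=\hat X_n+e_{n+1}$. We claim that
\begin{equation}\label{energy}
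E_{n+1}-E_n+c_1\kappa(E_{n+1}+\Xi_{n+1})\le T_{n+1}:=|\hat X_n+e_{n+1}|^2-|\hat X_n|^2 .
\end{equation}
If $s=0$, take $\kappa_0=\frac12$. We have $\Xi_{n+1}\le|X_n+e_{n+1}|^2$ and $E_{n+1}\le(1+\kappa)^{-2}|X_n+e_{n+1}|^2$. As $\kappa\le1$, \eqref{energy} holds with $c_1=\frac14$.

If $s\ge1$, we are in case (a). Let $\Sigma=\sum_{j=0}^{s-1}|X_{n+1-j}|^2$. Then
\[
|\hat X_n+e_{n+1}|^2\ge|\hat X_{n+1}|^2+2\langle\hat X_{n+1},\Lambda_{n+1}X_{n+1}\rangle
\ge|\hat X_{n+1}|^2+2\kappa|X_{n+1}|^2-C\kappa^2\Sigma .
\]
The second term of $E_n$ changes in one step by $\kappa|X_{n+1}|^2-\frac\kappa s\sum_{j=0}^{s-1}|X_{n-j}|^2$. Therefore
\[
T_{n+1}\ge E_{n+1}-E_n+(\kappa/s-C\kappa^2)\Sigma .
\]
Choose $\kappa_s$ so that the bracket is at least $\kappa/(2s)$. Since $|\omega_{n+1}|\le2|w_{n+1}|$, we have $E_{n+1}+\Xi_{n+1}\le C\Sigma$, and \eqref{energy} follows.

By \eqref{energy}, $\sqrt{E_{n+1}}\le(1+c_1\kappa)^{-1/2}(\sqrt{E_n}+|e_{n+1}|)$. By Minkowski's inequality, every moment of $E_n$ and of $T_n$ is thus bounded uniformly in $n$ and $N$. By \eqref{e} and Young's inequality, $\E[T_{n+1}\mid\F_n]\le c_1\kappa E_n+Cd\ell$.

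Let $m=\lceil\sqrt{r_0}\,\rceil$, and call any set $I=\{i,\dots,i+m-1\}\subset[n_0,N)$ a \emph{block}. Summing \eqref{energy} over a block gives
\[
c_1\kappa\sum_{n\in I}\Xi_{n+1}\le Cd\ell m+(1+c_1\kappa)E_i+\sum_{n\in I}\big(T_{n+1}-\E[T_{n+1}\mid\F_n]\big).
\]
By Burkholder's inequality, a sum of $m$ martingale differences that are bounded in $L^j$, $j\geq2$, has $L^j$ norm $O(\sqrt m)$. So for every such $j$, the last two terms together exceed $m$ with probability $O(m^{-j/2})$. There are at most $N$ blocks, and $m\ge N^{1/(2p)}$. Hence, with probability $1-o(1)$, every block satisfies
\begin{equation}\label{blocks}
\frac1m\sum_{n\in I}\Xi_{n+1}\le\frac{C_s^*d\ell}{\kappa}=\frac{dB^2}{12}.
\end{equation}
This fixes $C_s^*$. The definition is not circular, because $B$ and $K$ have affected only how large $N$ must be, and not the constants $c_1$ and $C$.

Call step $n$ \emph{active} if $\Xi_{n+1}\le dB^2/6$. Let $\mathcal G$ be the event that at least half the steps of every block are active and that $|R_n|\le\log N$ for $n_0<n\le N$. By \eqref{blocks} and \eqref{moments}, $\Prob(\mathcal G)\to1$.

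\paragraph{Step 2: the drift of the slow variable.}
Condition on $\F_n$ and on the last $d-1$ components of $R_{n+1}$, and let $\xi$ be the first component. By \eqref{R}, the vector $\omega_{n+1}$ is then fixed, and
\[
u_{n+1}-\beta g(u_{n+1})=\xi+\text{const},\qquad
(1+\beta\kappa)\,y_{n+1}=\Theta(u_{n+1})+\text{const}.
\]
The matrix $DA$ is triangular. So by \eqref{W} and \eqref{q}, the conditional density of $\xi$ is proportional to $\exp(-\xi^2/2+H(\xi))$, where
\[
H=U(y_{n+1},\omega_{n+1})-\log\big(1+\beta\kappa\theta(u_{n+1})^2\big),\qquad
U(y,\omega)=\sum_i\log\big(1+b(y)\sech^2(\omega_i/B)\big).
\]
With $\theta$ and $\theta'$ evaluated at $u_{n+1}$,
\begin{equation}\label{Hprime}
H'(\xi)=-\frac1{1+\beta\kappa\theta^2}\left(\frac{\theta\,U_y}{1+\beta\kappa}+\frac{2\beta\kappa\theta\theta'}{1+\beta\kappa\theta^2}\right).
\end{equation}
The derivatives $U_y$ and $U_{yy}$ are bounded independently of $N$, so $\epsilon_N:=\sup|H''|=O(r_0^{-2})$, where the supremum also runs over the conditioning. Moreover
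\[
U_y\ge\frac{b'}{1+b}\sum_i\sech^2(\omega_i/B)=\frac a{2Y}\sech^2(y/Y)\sum_i\sech^2(\omega_i/B)\ge0 .
\]
At an active step $|y_{n+1}|\le Y$, and at least $d-2-d/6\ge d/6$ entries of $\omega_{n+1}$ lie in $[-B,B]$. Since $\sech^21>0.4$, it follows that
\begin{equation}\label{force}
U_y(y_{n+1},\omega_{n+1})\ge F\qquad\text{at every active step.}
\end{equation}

Now write $u_{n+1}-u_n=M_{n+1}+D_{n+1}$, where
\[
M_{n+1}=\xi-H'(\xi),\qquad D_{n+1}=H'(\xi)+\sum_{j=-1}^{s-1}\beta_jg(u_{n-j}).
\]
Let $\phi(\xi)=\xi^2/2-H(\xi)$, so that $M_{n+1}=\phi'(\xi)$. By Taylor's theorem,
$e^{t\phi'(\xi)-\phi(\xi)}=e^{-\phi(\xi-t)}e^{t^2\phi''(\xi^*)/2}$
for some $\xi^*$. Integrating in $\xi$, and then averaging over the other components of $R_{n+1}$, gives
\begin{equation}\label{mgf}
e^{(1-\epsilon_N)t^2/2}\le\E[e^{tM_{n+1}}\mid\F_n]\le e^{(1+\epsilon_N)t^2/2}
\end{equation}
for every $\F_n$-measurable real $t$.

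On $\mathcal G$ the increments of $u$ are $O(\log N)$. If also $u_n\ge2r_0$, then $|g'(u)|\le p/u^2$ gives
\[
\sum_j\beta_jg(u_{n-j})=g(u_n)+o(1/u_n)\le\frac pr+\frac{p+o(1)}{u_n},
\]
and the term containing $\theta\theta'$ in \eqref{Hprime} is $O(u_n^{-3})$. If in addition $u_n\le r/2$, then $\theta(u_{n+1})=(K+o(1))/u_n$. We have $1+\beta\kappa\le2$ and $KF/2=8p$. With \eqref{force}, we conclude that on $\mathcal G$, for large $N$ and uniformly in $n$,
\begin{align}
D_{n+1}&\le10p/r&&\text{if }u_n\ge r/8,\label{outer}\\
D_{n+1}&\le\big(2p-8p\,\mathbf 1_{\{n\text{ active}\}}+o(1)\big)/u_n&&\text{if }2r_0\le u_n\le r/2.\label{inner}
\end{align}

\paragraph{Step 3: capture.}
Let $\tau$ be the first $n$ with $u_n\le r/8$, and let $n_1=n_0+\lceil r^2\rceil$, which is less than $N$ for large $N$. By \eqref{mgf}, the moment generating function of $\bar M=r^{-1}\sum_{n_0\le n<n_1}M_{n+1}$ converges pointwise to $e^{t^2/2}$. So $\bar M$ converges in law to a standard Gaussian. On $\mathcal G\cap\{\tau>n_1\}$, \eqref{outer} gives
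\[
0<u_{n_1}\le\big(2+10p+o(1)+\bar M\big)r ,
\]
which is impossible if $\bar M\le-10p-3$. Hence
\begin{equation}\label{capture}
\liminf_{N\to\infty}\Prob(\tau\le N)\ge\Prob\big(\mathcal N(0,1)\le-10p-3\big)>0 .
\end{equation}

\paragraph{Step 4: retention.}
Put $\bar u_n=\max(u_n,r_0)$ and
\[
S_{i,j}=\sum_{n=i}^{j-1}\Big(\frac{M_{n+1}}{\bar u_n}-\frac p{\bar u_n^2}\Big).
\]
Once $\epsilon_N\le1$, \eqref{mgf} shows that $\exp(pS_{i,j})$ is a supermartingale in $j$. The maximal inequality gives, for every stopping time $i\ge n_0$ and every $t>0$,
\begin{equation}\label{maximal}
\Prob\Big(\max_{i\le j\le N}S_{i,j}\ge\log t\ \Big|\ \F_i\Big)\le t^{-p}\qquad\text{on }\{i\le N\}.
\end{equation}

Suppose that $\mathcal G$ holds and that $u_n\in[2r_0,r/2]$ for $i\le n<j$. Divide this range into consecutive blocks and a remainder of fewer than $m$ steps. Within a block $u_n$ changes by $O(m\log N)=o(r_0)$, so it is constant up to a factor $1+o(1)$. At least half the steps of the block are active. By \eqref{inner}, the sum of $D_{n+1}/u_n+p/u_n^2$ over the block is therefore negative for large $N$. The remainder contributes at most $O(m/r_0^2)=o(1)$. Since $\log(u_{n+1}/u_n)\le(u_{n+1}-u_n)/u_n$, we obtain
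\begin{equation}\label{logu}
\log(u_j/u_i)\le S_{i,j}+o(1).
\end{equation}

Finally, suppose that $\mathcal G$ holds, $\tau\le N$ and $u_N>r/2$. Let $j$ be the first index after $\tau$ with $u_j>r/2$. There are two cases.
\begin{itemize}
\item If $u_n\ge2r_0$ for all $\tau\le n<j$, then \eqref{logu} gives $S_{\tau,j}\ge\log3$. By \eqref{maximal}, this has probability at most $3^{-p}\,\Prob(\tau\le N)$.
\item Otherwise let $i-1$ be the last index before $j$ at which $u<2r_0$. Then $u_i\le3r_0$, and \eqref{logu} gives $S_{i,j}\ge\log(r/(7r_0))$. By \eqref{maximal} and a union bound over deterministic $i$, this has probability at most $N(7r_0/r)^p=7^p/N$.
\end{itemize}
Thus $\Prob(u_N\le r/2)\ge(1-3^{-p})\Prob(\tau\le N)-o(1)$. With \eqref{capture}, this proves \eqref{goal}. \qed

\medskip
The probability in \eqref{capture} is small only because we asked for a straight-line solution. If $s=0$ and $p>6$, we may start at $u=r/8$, $y=0$, $w=0$ instead. Then $\tau=0$. Since $g\ge p/r$, the same proof shows that for large $N$, with probability at least $0.99$, the method lags behind both the exact and the deterministic solution by at least $\frac12p\,\eta h^{3/p}$.

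\section*{Appendix -- Proof of Theorem, parts (ii) and (iii)}

The notation of this proof is independent of the example. We use rescaled variables, with $s=0$ and $0<d\lambda\le\frac12$; if $\lambda=0$ the two schemes coincide. All constants $C$, and those implied by $O(\cdot)$, are absolute.

Let $J=(I+A)^{-1}$. For fixed $x$ and a standard Gaussian vector $\xi$, put
\[
Z=J(x+\xi),\qquad \Lambda=DA(Z),\qquad \Gamma=I-(I+\Lambda)^{-1},\qquad W=\frac{\det(I-\Gamma)}{\E\det(I-\Gamma)} .
\]
Both $\Lambda$ and $\Gamma=(I+\Lambda)^{-1}\Lambda$ have operator norm at most $\lambda$. The transition operators of \eqref{EM} and \eqref{method} are
\[
QV(x)=\E V(Z),\qquad PV(x)=\E[WV(Z)].
\]
We write $\|\cdot\|$ for the $L^2$ norm with respect to $\xi$, and $|\nabla^2V|$ for the Hilbert--Schmidt norm of the Hessian. We use the Gaussian Poincar\'e inequality $\Var\varphi(\xi)\le\|\nabla\varphi\|^2$, and the following forms of Gaussian integration by parts for a vector field $Y(\xi)$:
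\[
\E[\xi\cdot Y]=\E\tr DY,\qquad \E(\xi\cdot Y-\tr DY)^2=\|Y\|^2+\E\tr\big((DY)^2\big).
\]

\paragraph{Step 1: the weight.}
We show that
\begin{equation}\label{weight}
\|W-1\|\le C\lambda\sqrt d,\qquad \|(W-1)\xi\|\le Cd\lambda .
\end{equation}
Since $A(Z)=x+\xi-Z$, the field $Y=A(Z)-\E A(Z)$ has Jacobian $\Gamma$. Hence
\[
\|Y\|^2\le d\lambda^2,\qquad \|\xi\cdot Y-\tr\Gamma\|^2\le2d\lambda^2,\qquad
\Var(\xi\cdot Y)\le\|Y+\Gamma^T\xi\|^2\le4d\lambda^2 ,
\]
and so $\Var(\tr\Gamma)\le Cd\lambda^2$. Now $\log\det(I-\Gamma)=-\tr\Gamma+O(d\lambda^2)$, where $d\lambda^2\le\lambda$, and the determinant lies in $[e^{-1/2},1]$. This gives the first bound. For the second, \eqref{W} gives $|W-1|\le2d\lambda$, and $\E(|\xi|^2-2d)_+\le\Var(|\xi|^2)/(4d)=\frac12$. Therefore $\|(W-1)\xi\|^2\le2d\|W-1\|^2+2d^2\lambda^2$.

\paragraph{Step 2: approximate intertwining.}
Let $V$ be smooth and bounded, with bounded derivatives. Let $\zeta$ be the gradient of $V(Z)$ with respect to $\xi$, and let $\bar\zeta=\E\zeta=\nabla QV(x)$. Then $\nabla V(Z)=(I+\Lambda^T)\zeta$. The matrix $S=(\Lambda+\Lambda^T)/2$ is positive semidefinite, and
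\begin{equation}\label{bochner}
\delta_V:=Q|\nabla V|^2-|\nabla QV|^2=2\E\langle S\zeta,\zeta\rangle+\|\Lambda^T\zeta\|^2+\|\zeta-\bar\zeta\|^2 .
\end{equation}
We claim that, at every $x$,
\begin{equation}\label{intertwine}
\big|P(I-\Delta)V-(I-\Delta)QV\big|\le C\sqrt{d\lambda}\,\big(\delta_V+Q|\nabla^2V|^2\big)^{1/2}.
\end{equation}

We have $\Lambda\bar\zeta+\Lambda^T\zeta=2S\zeta-\Lambda(\zeta-\bar\zeta)$ and $|S\zeta|^2\le\lambda\langle S\zeta,\zeta\rangle$. So \eqref{bochner} gives
\begin{equation}\label{skew}
\|\Lambda\bar\zeta+\Lambda^T\zeta\|\le3\sqrt{\lambda\delta_V},\qquad \|\Lambda\bar\zeta\|\le4\sqrt{\delta_V}.
\end{equation}
The derivative of $z\mapsto\exp(-|z+A(z)-x|^2/2)$ in the constant direction $\bar\zeta$ integrates to zero. In terms of $\xi$, this says that $\E[W\xi\cdot(I+\Lambda)\bar\zeta]=0$. Hence
\[
(P-Q)V=\E\big[(W-1)(V(Z)-\bar\zeta\cdot\xi)\big]-\E[W\xi\cdot\Lambda\bar\zeta].
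\]
Since $W-1$ is centred, the Poincar\'e inequality bounds the first term by $\|W-1\|\,\|\zeta-\bar\zeta\|$. In the second term, replace $W$ by $1$ and then $-\Lambda\bar\zeta$ by $\Lambda^T\zeta$. By \eqref{weight}, \eqref{skew} and the Cauchy--Schwarz inequality,
\begin{equation}\label{PQ}
(P-Q)V=\E[\xi\cdot\Lambda^T\zeta]+O\big(\sqrt{d\lambda\delta_V}\big).
\end{equation}
Now $\Lambda^T\zeta=\nabla V(Z)-\zeta$, and integration by parts gives
\[
\E[\xi\cdot\zeta]=\Delta QV,\qquad
\E[\xi\cdot\nabla V(Z)]=\E\tr\big(\nabla^2V(Z)(I-\Gamma)\big)=Q\Delta V+O\Big(\lambda\sqrt{d\,Q|\nabla^2V|^2}\Big).
\]
Finally, \eqref{weight} and $|\Delta V|\le\sqrt d\,|\nabla^2V|$ give $|(P-Q)\Delta V|\le Cd\lambda(Q|\nabla^2V|^2)^{1/2}$. Substituting into \eqref{PQ}, we find that $(P-Q)V$ equals $P\Delta V-\Delta QV$ up to the error in \eqref{intertwine}. This proves the claim.

\paragraph{Step 3: summing the losses.}
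We have $\nabla QV=\E[(V(Z)-QV)\xi]$ and $\nabla^2QV=\E[(\zeta-\bar\zeta)\xi^T]$. The components of $\xi$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{bessel}
|\nabla QV|^2\le Q(V^2)-(QV)^2,\qquad |\nabla^2QV|^2\le\delta_V .
\end{equation}
Fix an integer $\tau\ge1$ and a smooth compactly supported $\psi$ with $\nu_\tau(\psi^2)\le1$. For $0\le n\le\tau$ let $V_n=Q^{\tau-n}\psi$. Each $V_n$ is bounded with bounded derivatives, since for $n<\tau$ it is the Gaussian convolution of a bounded function. Put
\[
I_n=\nu_n\big(|\nabla V_n|^2\big),\qquad
\delta_n=\nu_n(\delta_{V_{n+1}})=I_{n+1}-I_n\ge0,\qquad
v_n=\nu_{n+1}(V_{n+1}^2)-\nu_n(V_n^2).
\]
Then $\sum_{n<\tau}v_n\le1$. By \eqref{bessel}, $I_n\le v_n$ and $\nu_n(|\nabla^2V_n|^2)\le\delta_n$ for $n<\tau$. It follows that
\begin{equation}\label{budget}
\sum_{n=0}^{\tau-2}(\tau-1-n)\,\delta_n=\sum_{j=1}^{\tau-1}(I_j-I_0)\le1,
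\qquad\text{and so}\qquad
\sum_{n=0}^{\tau-2}\sqrt{\delta_n}\le\sqrt{\log(e\tau)}
\end{equation}
by the Cauchy--Schwarz inequality.

\paragraph{Step 4: comparison of the laws.}
By \eqref{W}, each density $\mathrm d\mu_n/\mathrm d\nu_n$ is bounded. Let $m^2=1+\max_{n<\tau}\chi^2(\mu_n\|\nu_n)$, so that $\mu_n(|\varphi|)\le m\,\nu_n(\varphi^2)^{1/2}$ for all $\varphi$ and all $n<\tau$. Since $\mu_0=\nu_0$,
\[
\mu_\tau(\psi)-\nu_\tau(\psi)=\mu_\tau(V_\tau)-\mu_0(V_0).
\]
We split this difference at $n_*=\max(\tau-k,0)$, where $k=\lceil1/\lambda\rceil+1$, so that $3\le k\le2/\lambda$.

For the last steps we use only \eqref{weight}:
\[
|\mu_\tau(V_\tau)-\mu_{n_*}(V_{n_*})|\le\sum_{n=n_*}^{\tau-1}\mu_n\big(|(P-Q)V_{n+1}|\big)
\le Cm\lambda\sqrt d\sum_{n=n_*}^{\tau-1}\sqrt{v_n}\le Cm\lambda\sqrt{dk}\le Cm\sqrt{d\lambda}.
\]
If $n_*>0$, we telescope $\mu_n((I-\Delta)V_n)$ over the earlier steps. By \eqref{intertwine} and \eqref{budget},
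\[
\big|\mu_{n_*}((I-\Delta)V_{n_*})-\mu_0((I-\Delta)V_0)\big|
\le Cm\sqrt{d\lambda}\sum_{n<n_*}\sqrt{\delta_n+\delta_{n+1}}
\le Cm\sqrt{d\lambda\log(e\tau)} .
\]
At the end points $n\in\{0,n_*\}$, \eqref{budget} gives $\delta_n\le1/(k-1)\le\lambda$, and hence $|\mu_n(\Delta V_n)|\le m\sqrt{d\lambda}$.

Add these bounds and take the supremum over $\psi$. Smooth compactly supported functions are dense in $L^2(\nu_\tau)$, so there is an absolute constant $C'\ge1$ such that
\[
\chi^2(\mu_\tau\|\nu_\tau)\le C'd\lambda\log(e\tau)\Big(1+\max_{n<\tau}\chi^2(\mu_n\|\nu_n)\Big).
\]
Set $c=1/(2C')\le\frac12$. If $d\lambda\log(eN)\le c$, induction on $\tau$ gives
\[
\chi^2(\mu_\tau\|\nu_\tau)\le c^{-1}d\lambda\log(eN)\le1\qquad\text{for all }\tau\le N .
\]

\paragraph{Step 5: the mean-square bounds.}
The map $J$ is non-expansive for every $\lambda$, so $\tilde e_n=\tilde Z_n-z_n$ satisfies $|\tilde e_{n+1}|\le|\tilde e_n+\xi_{n+1}|$. For a fixed vector $e$,
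\[
\E|e+\xi|^2=|e|^2+d,\qquad \E|e+\xi|^4=|e|^4+(2d+4)|e|^2+d(d+2).
\]
By induction, $\E|\tilde e_n|^2\le nd$ and $\E|\tilde e_n|^4\le n^2d(d+2)\le3n^2d^2$. With Step 4 and the Cauchy--Schwarz inequality,
\begin{equation}\label{ms}
\E|Z_n-z_n|^2\le\big(2\,\E|\tilde e_n|^4\big)^{1/2}\le3nd\qquad\text{whenever }d\lambda\log(en)\le c .
\end{equation}
Multiplying by $\sigma^2=h^2\eta^2$ completes the proof of (ii).

For (iii), let $\tau=\lfloor e^{c/(d\lambda)-1}\rfloor$. Then $\tau\ge1$, $\tau\ge e^{c/(d\lambda)}/(2e)$ and $d\lambda\log(e\tau)\le c$. If $\tau\ge N$, part (ii) applies. Otherwise divide the $N$ steps into at most $2N/\tau$ runs of length at most $\tau$, and apply \eqref{ms} to each run, conditionally on its starting point. Because $J$ is non-expansive, each run increases the $L^2$ distance between $Z_n$ and $z_n$ by at most $\sqrt{3d\tau}$. In the original units the total is at most
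\[
2N\sigma\sqrt{3d/\tau}\le9\,\eta\sqrt d\;e^{-c/(2d\lambda)} .
\]
This proves (iii). \qed

\end{document}
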